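\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\xs}{\hat{x}}
\newcommand{\ws}{\hat{w}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\WW}{\mathcal{W}}

\title{Node counts of empirical quadrature rules:\\ a lower bound for generic densities, sharp on the circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An empirical quadrature rule selects its nodes among the $N$ nodes of a full order rule. Methods based on the truncated singular value decomposition reach a tolerance $\eps$ with about $R$ nodes, where $R$ is the numerical rank of the family of integrands. In this paper we study how far this count can be lowered as $\eps\to0$. We assume that the singular values satisfy $\log(1/\sigma_j)\sim aj^\beta$, that $N=\eps^{-\theta+o(1)}$, and that the density of integration is generic, in the sense that its coefficients are independent and not too concentrated. We prove that, almost surely and on any domain, every rule needs $(\kappa-o(1))R$ nodes, even with signed weights, where $\theta\kappa=\int_\kappa^1(1-t^\beta)\,\dd t$.

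We then consider convolution integrals on the circle, with equispaced candidates, $\beta>1/2$, and a positive generic density with Fourier coefficients $O(|k|^{-r})$, $r>1$. Here we show that the minimal number of nodes is exactly $(\max\{1/2,\kappa\}+o(1))R$, and that positive weights attain it. For the Poisson kernel, the Gaussian count $R/2$ is reached if and only if $\theta\ge1/4$. The optimal rules are shown to exist; no efficient algorithm for finding them is given.
\end{abstract}

{\bf Keywords: }Sparse quadrature rules, empirical cubature, lower bounds, singular value decomposition, Gaussian quadrature, hyper-reduction.

\section{Background and motivations}

We ask how many function values are needed to approximate the parametrized integrals
\begin{equation}\label{eq:I}
I(\mu)=\int_\Omega f(x;\mu)\,\rho(x)\,\dd\lambda(x),\qquad \mu\in\mathcal D,
\end{equation}
within a tolerance $\eps$, when the nodes must be taken from a given set of $N$ points. This is the situation in hyper-reduction, where the integrand is known only at the nodes of a full order rule.

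Several methods perform the selection, among them linear programming \cite{RB,PY} and the empirical cubature method \cite{HCF}. Our starting point is the work of Manucci, Aguado and Borzacchiello \cite{MAB}. They compress the data by a truncated singular value decomposition (SVD). They then minimize an $\ell^p$-quasi-norm of the weights, $0<p<1$, as a surrogate for the number of nodes, while allowing a residual in the retained modes. The resulting rule has at most as many nodes as there are modes. The residual is admitted in the expectation that it lowers this count, but the possible gain is not quantified.

If the nodes are free, much can be gained. In one dimension Gaussian rules, and their analogues on the circle \cite{JNT}, use one node for every two modes. Node elimination achieves similar savings for more general families \cite{BGR}. Hern\'andez, Bravo and Ares de Parga \cite{HBA} report that selection methods return one node per mode in their polynomial tests, and for this reason they move the nodes off the grid. It is natural to ask whether the selection algorithms are at fault, or whether the grid contains no better rule.

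The general theory does not decide this. Neumayer, Sch\"afer and Ullrich \cite{NSU} recently proved that positive rules attain the best error bound expressible through singular values, matching lower bounds of Krieg and Vyb\'iral \cite{KV}. These results concern free nodes and determine their number up to a constant factor. The question above is about that factor, and about its dependence on $N$.

We answer it for generic densities $\rho$ and singular values with $\log(1/\sigma_j)\sim aj^\beta$. Let $R$ be the number of singular values above $\eps$, let $N=\eps^{-\theta+o(1)}$, and let $\kappa=\kappa(\beta,\theta)\in(0,1]$ be the unique solution of
\begin{equation}\label{eq:kappa}
\theta\kappa=\int_\kappa^1(1-t^\beta)\,\dd t .
\end{equation}
Theorem~\ref{thm:lower} shows that, on any domain, no rule has fewer than $(\kappa-o(1))R$ nodes. Since $\kappa(\beta,0)=1$, no method can save a fixed fraction of the SVD rank unless $N$ grows like a power of $1/\eps$. Theorem~\ref{thm:main} treats convolution kernels on the circle, with $\beta>1/2$, equispaced candidates and a positive density with Fourier coefficients $O(|k|^{-r})$, $r>1$. In that setting the optimal number of nodes is
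\[
\bigl(\max\{\tfrac12,\kappa\}+o(1)\bigr)R .
\]
Thus the grid costs nothing, to leading order, above an explicit value of $\theta$, and it costs a constant factor below that value. We are not aware of an earlier determination of this constant, or of the threshold.

The lower bound counts subspaces, as in the distortion bounds for sparse approximation of \cite{FRGR,AT}. Most of the work lies in the converse. It is a second moment argument, in the tradition of random subset sums \cite{Lu}, carried out by Fourier analysis as in \cite{KLP,HR}. The difficulty specific to our problem is that the matrix of the system is not random, and that the tolerances on the individual modes range over many orders of magnitude. We deal with this by dividing by the node polynomial and by a determinant inequality (Lemma~\ref{lem:vol}).

\section{Problem formulation}\label{sec:form}

Let $\lambda$ and $\lambda'$ be probability measures on $\Omega$ and $\mathcal D$, let $f$ be bounded and measurable, and let $\rho$ be integrable. The error of a rule $\{\xs,\ws\}$ is
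\[
E=\sup_{\mu\in\mathcal D}\Bigl|I(\mu)-\sum_i\ws_if(\xs_i;\mu)\Bigr|.
\]
We let $\eps\to0$ along the sequence $2^{-l}$, and we write $L=\log(1/\eps)$. For each $\eps$ a deterministic set $X\subset\Omega$ of $N$ candidate nodes is given. Among the rules with nodes in $X$ and $E\le\eps$, we denote by
\begin{itemize}
\item $\KK^{\pm}$ the least number of nodes when the weights are arbitrary real numbers;
\item $\KK^{+}$ the least number of nodes when $\ws_i\ge0$ and $\sum_i\ws_i=\int\rho\,\dd\lambda$.
\end{itemize}
Clearly $\KK^\pm\le\KK^+$. The constraints defining $\KK^+$ are those of \cite{MAB}. There the error is split between the full rule and the sparse rule. This changes $\eps$ by a constant factor, which has no effect on the limits below.

Let $(\sigma_j,\phi_j,\psi_j)_{j\ge0}$ be a singular system of $f$, not necessarily in decreasing order. The $\phi_j$ are orthonormal in $L^2(\lambda)$, the $\psi_j$ are orthonormal in $L^2(\lambda')$, and $\sigma_j\phi_j(x)=\int f(x;\mu)\psi_j(\mu)\,\dd\lambda'(\mu)$ for every $x$. Put
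\[
b_j=\int_\Omega\phi_j\,\rho\,\dd\lambda,\qquad R=\#\{j:\sigma_j>\eps\}.
\]
Integrating the error against $\psi_j$ gives
\begin{equation}\label{eq:mode}
\Bigl|b_j-\sum_i\ws_i\phi_j(\xs_i)\Bigr|\le E/\sigma_j .
\end{equation}
We make three assumptions.
\begin{itemize}
\item[(H1)] All $\sigma_j$ are positive, and $\log(1/\sigma_j)=(a+o(1))j^\beta$ for some $a,\beta>0$.
\item[(H2)] The density $\rho$ is random. The $b_j$ are independent, and $b_j$ has a probability density bounded by $\Lambda_j\ge1$, where $\log\Lambda_j=O(j^\eta)$ as $j\to\infty$, for every $\eta>0$.
\item[(H3)] $\log N/L\to\theta\in[0,\infty)$.
\end{itemize}
Assumption (H2) is our meaning of \emph{generic}. It allows densities of any finite smoothness and also $C^\infty$ densities, see Section~\ref{sec:ex}. By (H1) we have $R\sim(L/a)^{1/\beta}$ and
\begin{equation}\label{eq:sigma}
\sigma_j=\eps^{(j/R)^\beta+o(1)}\qquad\text{uniformly for }0\le j\le 3R .
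\end{equation}

For the converse we work on the circle $\RR/2\pi\mathbb Z$ with normalized Lebesgue measure. We write $h_k$ for the Fourier coefficients of a function $h$, and $\|h\|$ for its $L^2(\lambda)$ norm. For fixed $r>1$, let $\WW_M$ be the class of continuous $\rho$ with $1/M\le\rho\le M$ and $|\rho_k|\le M|k|^{-r}$ for $k\ne0$.
\begin{itemize}
\item[(H4)] Both $\Omega$ and $\mathcal D$ are the circle, $f(x;\mu)=g(\mu-x)$ with $g$ real and continuous, and $\beta>1/2$. The set $X$ consists of $N\ge2R$ equispaced points. Almost surely $\rho\in\WW_M$ for some $M$.
\end{itemize}
Under (H4), assumptions (H1) and (H2) refer to the singular system
\[
\phi_0=1,\qquad\phi_{2k-1}=\sqrt2\cos kx,\qquad\phi_{2k}=\sqrt2\sin kx,\qquad \sigma_j=|g_{k(j)}|,\quad k(j)=\lceil j/2\rceil .
\]
With $\hat\rho_k=\sum_i\ws_ie^{-\ii k\xs_i}$, the error function has Fourier coefficients $g_k(\rho_k-\hat\rho_k)$. Therefore
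\begin{equation}\label{eq:fourier}
\max_k|g_k|\,|\rho_k-\hat\rho_k|\le E\le\sum_k|g_k|\,|\rho_k-\hat\rho_k| .
\end{equation}
We denote by $\TT_n$ the real trigonometric polynomials of degree at most $n$. We identify $T=\sum_{j=0}^{2n}\xi_j\phi_j$ with $\xi\in\RR^{2n+1}$, so that $\|T\|=|\xi|$ and volumes in $\TT_n$ are defined.

\section{Lower bounds on the number of nodes}

\begin{lemma}\label{lem:count}
Let $A\in\RR^{D\times N}$, $1\le K<D$ and $0<t_1\le\dots\le t_D$. Let $b\in\RR^D$ have independent entries with densities bounded by $\Lambda$. The probability that some $y\in\RR^N$ with at most $K$ non-zero entries satisfies $|b_j-(Ay)_j|\le t_j$ for all $j$ is at most
\[
N^K\bigl(2(K+1)\Lambda\bigr)^{D-K}\prod_{j>K}t_j .
\]
\end{lemma}

\begin{proof}
Divide row $j$ by $t_j$, and put $b'_j=b_j/t_j$. The scaled vectors $Ay$ lie in a union of at most $N^K$ subspaces of dimension $K$. Fix one of them and a basis matrix for it. Choose the set $J$ of $K$ rows whose minor is largest in modulus. By Cramer's rule, every $v$ in the subspace satisfies $v_j=\sum_{i\in J}c_{ji}v_i$ with fixed coefficients $|c_{ji}|\le1$. Hence $\|b'-v\|_\infty\le1$ implies
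\[
\Bigl|b'_j-\sum_{i\in J}c_{ji}b'_i\Bigr|\le K+1\qquad\text{for all } j\notin J.
\]
Given $(b_i)_{i\in J}$, this has probability at most $\prod_{j\notin J}2(K+1)\Lambda t_j$. Finally, $\prod_{j\notin J}t_j\le\prod_{j>K}t_j$.
\end{proof}

\begin{theorem}\label{thm:lower}
Under {\rm(H1)--(H3)}, almost surely $\liminf_{\eps\to0}\KK^\pm/R\ge\kappa(\beta,\theta)$.
\end{theorem}

\begin{proof}
Fix $0<\alpha<\kappa$ and $\eta>0$, and let $K=\lfloor\alpha R\rfloor$. For small $\eps$, by \eqref{eq:mode} and \eqref{eq:sigma}, a rule with $E\le\eps$ matches each $b_j$, $0\le j<R$, within $\eps^{1-(j/R)^\beta-\eta}$. We apply Lemma~\ref{lem:count} to the matrix $(\phi_j(x))_{j<R,\,x\in X}$. By (H2), $\log(2(K+1)\max_{j<R}\Lambda_j)=o(L)$. Hence
\[
\log\mathbb P(\KK^\pm\le K)\le RL\Bigl(\theta\alpha-\int_\alpha^1(1-t^\beta)\,\dd t+\eta+o(1)\Bigr).
\]
Since $\alpha<\kappa$, the bracket is negative for small $\eta$. The probabilities are then summable along $\eps=2^{-l}$, and the Borel--Cantelli lemma concludes the proof.
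\end{proof}

The proof suggests how to read \eqref{eq:kappa}. The $K$ weights can fit the $K$ leading modes. Each further mode must be matched by the choice of the nodes, at a cost of $\log(\sigma_j/\eps)$, and this choice carries information at most $K\log N$.

On the circle there is a second obstruction, which does not involve the grid. It is the classical argument for the optimality of Gaussian rules.

\begin{lemma}\label{lem:half}
Let $f(x;\mu)=g(\mu-x)$ and $\rho\in\WW_M$. Every rule with $K$ nodes on the circle and real weights satisfies
\[
E\ge\frac{\min_{|k|\le K}|g_k|}{M(2K+1)} .
\]
\end{lemma}

\begin{proof}
The polynomial $T=\prod_i\sin^2((x-\xs_i)/2)\in\TT_K$ is non-negative, so $|T_k|\le T_0$ and $T_0>0$. It vanishes at the nodes. Thus
\[
T_0/M\le\int T\rho\,\dd\lambda-\sum_i\ws_iT(\xs_i)\le T_0\sum_{|k|\le K}|\rho_k-\hat\rho_k|,
\]
and we apply \eqref{eq:fourier}.
\end{proof}

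\section{From free nodes to grid nodes}\label{sec:grid}

This section shows that, on the circle and with sufficiently more than one node per two modes, the count of Lemma~\ref{lem:count} is essentially the only obstruction. We fix $r>1$, $M\ge1$, $B\ge1$ and $0<\delta<1/2$. The constants $C,c>0$ depend only on these four numbers and may change from line to line. Throughout, $n$ is sufficiently large in terms of the same numbers.

We consider an even number $K=2m$, a set $X$ of $N$ equispaced points, and tolerances $t_0\le\dots\le t_n$. We put $D=2n+1$ and $q=n-m$, and we assume that
\begin{gather}
(1+\delta)n\le K\le2n,\qquad n^{1/2+\delta}\le\log N\le n^B,\qquad e^{-n^B}\le t_0,\qquad t_n\le n^{-2},\label{eq:range}\\
V:=\prod_{|k|\le q}t_{m+|k|}^{-1}\le N^{(1-\delta)K}.\label{eq:V}
\end{gather}
For a density $\rho$ we write $b(\rho)=(b_0,\dots,b_{2n})$.

\begin{proposition}\label{prop:exist}
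Under \eqref{eq:range} and \eqref{eq:V} there is a Borel set $\mathcal E\subset\RR^D$, of Lebesgue measure at most $\exp(-n^{1+\delta})$, with the following property. For every $\rho\in\WW_M$ with $b(\rho)\notin\mathcal E$ there are $K$ nodes $\xs_i\in X$ and weights $\ws_i>0$ such that
\[
\Bigl|b_j-\sum_i\ws_i\phi_j(\xs_i)\Bigr|\le t_{k(j)},\qquad 0\le j\le2n .
\]
\end{proposition}

To prove it, we draw a rule at random and study the distribution of its moments. We first do this with free nodes. We then show that confining the nodes to $X$ hardly changes the distribution.

\subsection{A randomized rule}

Let
\[
\gamma=\min\Bigl\{\frac\delta4,\frac1{12M^2}\Bigr\},\qquad\tau=\frac{\gamma^2}{2\pi},\qquad\bar x_i=\frac{2\pi i}K,\qquad\Delta_i=\Bigl[\bar x_i-\frac\tau K,\bar x_i+\frac\tau K\Bigr],
\]
for $1\le i\le K$. The arcs $\Delta_i$ are disjoint. Let $\chi$ be the probability density proportional to $\exp(-1/(1-u^2))$ on $(-1,1)$. We use the standard bounds
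\begin{equation}\label{eq:bump}
\|\chi^{(j)}\|_\infty\le C^{j+1}(j!)^2,\qquad|\tilde\chi(u)|\le Ce^{-c\sqrt{|u|}},
\end{equation}
where a tilde denotes the Fourier transform. Set $\chi_i(x)=\frac K\tau\chi(K(x-\bar x_i)/\tau)$. The $i$-th node is distributed according to one of the measures
\[
\nu_i^\circ=\chi_i(x)\,\dd x\quad\text{(free nodes)},\qquad\nu_i=\frac{2\pi}N\sum_{x\in X}\chi_i(x)\delta_x\quad\text{(grid nodes)}.
\]
We do not normalize $\nu_i$. Its mass is a Riemann sum for $\int\chi_i=1$, and so it is at most $2$. Each weight has the density $\chi_*(y)=\frac KM\chi(Ky/M-1)$, which is positive exactly on $(0,2M/K)$. The moments of the rule $(x,y)$ are
\[
\Phi(x,y)=\Bigl(\sum_{i=1}^Ky_i\phi_j(x_i)\Bigr)_{0\le j\le2n}.
\]
We add independent noise of size $t_{k(j)}$ to the $j$-th moment. The resulting density is
\[
F(b)=\int\prod_{j=0}^{2n}\frac1{t_{k(j)}}\,\chi\Bigl(\frac{b_j-\Phi_j(x,y)}{t_{k(j)}}\Bigr)\prod_{i=1}^K\chi_*(y_i)\,\dd y_i\,\dd\nu_i(x_i).
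\]
We define $F^\circ$ in the same way with $\nu_i^\circ$ in place of $\nu_i$. Both functions are continuous and compactly supported. If $F(b(\rho))>0$, then a rule as in Proposition~\ref{prop:exist} exists.

\subsection{Polynomials at nearly equispaced nodes}

In this subsection $x_i\in\Delta_i$ are arbitrary. We write $z=e^{\ii x}$, $z_i=e^{\ii x_i}$ and $W(z)=\prod_i(z-z_i)$. The first lemma is an elementary perturbation estimate of Kadec type; sharper ones are in \cite{MS}.

\begin{lemma}\label{lem:kadec}
Every complex trigonometric polynomial $P$ of degree at most $K$ satisfies
\begin{equation}\label{eq:pert}
\sum_i|P(x_i)-P(\bar x_i)|^2\le\gamma^2K\|P\|^2 .
\end{equation}
If moreover its frequencies lie among $K$ consecutive integers, then
\begin{equation}\label{eq:frame}
\frac1K\sum_i|P(x_i)|^2\ge(1-\gamma)^2\|P\|^2 .
\end{equation}
The Lagrange polynomials $\ell_i(z)$ of degree $K-1$ for the nodes $z_i$ are bounded by $2$ on the unit circle. There $|W|\le2K+1$, and $|W'(z_i)|\ge1$.
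\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $|P(x_i)-P(\bar x_i)|^2\le\frac\tau K\int_{\Delta_i}|P'|^2\,\dd x$. Summing over $i$ and using $\|P'\|\le K\|P\|$ gives \eqref{eq:pert}. In the second case $\sum_i|P(\bar x_i)|^2=K\|P\|^2$, and \eqref{eq:frame} follows.

By \eqref{eq:frame} we have $\|\ell_i\|\le2/\sqrt K$. Hence $\|\ell_i\|_\infty\le2$, and the leading coefficient $1/W'(z_i)$ of $\ell_i$ has modulus at most $1$. Finally, $W=z^K-\sum_iz_i^K\ell_i$.
\end{proof}

The next lemma uses the fact that $K$ exceeds $\dim\TT_q$ by a fixed proportion.

\begin{lemma}\label{lem:large}
Let $h=\lfloor\min\{\delta n,\ \log N/(7\log2K)\}\rfloor$. If $Q\in\TT_q$ and $\|Q\|_\infty\ge N^{1/3}$, then $|Q(x_i)|>N^{1/6}$ for more than $h$ indices $i$.
\end{lemma}

\begin{proof}
Suppose that the set $S$ of such indices has at most $h$ elements. The algebraic polynomial $z^qQ\prod_{i\in S}(z-z_i)$ has degree at most $2q+h\le K-1$, and it is bounded by $2^hN^{1/6}$ at all the nodes. By \eqref{eq:frame}, its coefficients are bounded by $2^{h+1}N^{1/6}$. An exact division by $z-z_i$ increases the largest coefficient by a factor at most $K$. Therefore
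\[
\|Q\|_\infty\le(2K)^{h+1}N^{1/6}<N^{1/3},
\]
a contradiction.
\end{proof}

Condition \eqref{eq:V} enters only through the following volume estimate. It divides the volume $V$ equally among the nodes, whichever subset of them is constrained.

\begin{lemma}\label{lem:vol}
Let $S\subset\{1,\dots,K\}$. Let $u_i\ge1$ for $i\in S$, and put $u_i=N$ for $i\notin S$. The set of $Q\in\TT_q$ such that
\[
|Q_k|\le n^C/t_{m+|k|}\quad(|k|\le q),\qquad|Q(x_i)|\le u_i\quad(i\in S)
\]
has volume at most $n^{C'n}\prod_{i=1}^Ku_i^{1-\delta/2}$, where $C'$ depends only on $C$.
\end{lemma}

\begin{proof}
Let $D_q=2q+1$ and $\varphi_i=(\phi_j(x_i))_{0\le j\le2q}$, so that $|\varphi_i|^2=D_q$. Define
\[
\mathsf D=\operatorname{diag}(t_{m+k(j)})_{0\le j\le2q},\qquad\mathsf H=\frac12\mathsf D^2+\frac1{2KD_q}\sum_{i\in S}u_i^{-2}\varphi_i\varphi_i^T .
\]
Then $0\prec\mathsf H\preceq\mathrm{Id}$, so $\mathsf Y=-\log\mathsf H$ is positive semidefinite. Our set is contained in an ellipsoid $\xi^T\mathsf H\xi\le n^{O(1)}$. Its volume is thus at most $n^{O(n)}\exp(\frac12\operatorname{tr}\mathsf Y)$. By \eqref{eq:frame} we have $\frac1K\sum_i\varphi_i\varphi_i^T\succeq(1-\gamma)^2\mathrm{Id}$, whence
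\begin{equation}\label{eq:trace}
\operatorname{tr}\mathsf Y\le\frac1{(1-\gamma)^2K}\sum_{i=1}^K\varphi_i^T\mathsf Y\varphi_i .
\end{equation}

For $i\notin S$ we use $\mathsf H\succeq\mathsf D^2/2$ and the operator monotonicity of the logarithm \cite[Ch.~V]{Bh}. Since $\phi_{2k-1}^2+\phi_{2k}^2=2$, we obtain
\[
\varphi_i^T\mathsf Y\varphi_i\le D_q\log2+2\log V .
\]
For $i\in S$, let $v=\varphi_i/\sqrt{D_q}$. From $\mathsf H\succeq vv^T/(2Ku_i^2)$ we get $v^T\mathsf H^{-1}v\le2Ku_i^2$. Jensen's inequality for the spectral measure of the unit vector $v$ then gives
\[
\varphi_i^T\mathsf Y\varphi_i\le D_q\log(v^T\mathsf H^{-1}v)\le D_q\log(2Ku_i^2).
\]
Now $D_q/K\le1-\delta$ by \eqref{eq:range}, and $(\log V)/K\le(1-\delta)\log N$ by \eqref{eq:V}. Also $(1-\gamma)^{-2}(1-\delta)\le1-\delta/2$. Inserting these bounds in \eqref{eq:trace} yields
\[
\tfrac12\operatorname{tr}\mathsf Y\le(1-\delta/2)\sum_{i=1}^K\log u_i+O(n\log n).\qedhere
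\]
\end{proof}

\subsection{Free nodes}

\begin{lemma}\label{lem:free}
For every $\rho\in\WW_M$ we have $F^\circ(b(\rho))\ge n^{-Cn}$.
\end{lemma}

\begin{proof}
Let $\bar y_i=\rho(\bar x_i)/K$ and $\bar v=(\bar x,\bar y)\in\RR^{2K}$. This rule has Fourier coefficients $\sum_l\rho_{k+lK}$. Since $n\le K/(1+\delta)$, it follows that
\begin{equation}\label{eq:alias}
|\Phi(\bar v)-b(\rho)|\le CK^{1/2-r}=o(K^{-1/2}).
\end{equation}

We show that $\Phi$ is a well conditioned submersion near $\bar v$. For $T\in\TT_n$ with coefficients $\xi$,
\[
\Phi'(x,y)^T\xi=\bigl(y_iT'(x_i),\,T(x_i)\bigr)_{1\le i\le K}.
\]
At the nodes $\bar x_i$, only the frequencies $k$ and $k-K$, $0<k<K$, are aliased. The discrete Fourier transforms of $T$ and $T'/(\ii K)$ are obtained from $(T_k,T_{k-K})$ through the matrix
\[
\begin{pmatrix}1&1\\k/K&k/K-1\end{pmatrix}.
\]
Its determinant is $-1$ and its squared Frobenius norm is at most $3$. Hence
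\[
\sum_i\bigl(T(\bar x_i)^2+K^{-2}T'(\bar x_i)^2\bigr)\ge K|\xi|^2/3 .
\]
As $\bar y_i\ge1/(MK)$, all $D$ singular values of $\Phi'(\bar v)$ are at least $\sigma_*=\sqrt{K/3}/M$. They are at most $2M\sqrt K$, because $\sum_iP(\bar x_i)^2\le2K\|P\|^2$ for $P\in\TT_n$.

Let $\mathcal U$ be the closed ball of radius $\tau/(2K)$ about $\bar v$. Applying \eqref{eq:pert} to $T$ and $T'$, we find for $v\in\mathcal U$
\[
\|\Phi'(v)-\Phi'(\bar v)\|\le(\gamma+\tau+M\gamma)\sqrt K\le3M\gamma\sqrt K\le\sigma_*/2 .
\]
Let $\Pi$ be the orthogonal projection onto $\ker\Phi'(\bar v)$, and put $\Psi(v)=(\Phi(v),\sigma_*\Pi(v-\bar v))$. This map goes between spaces of dimension $2K$. We have $\|\Psi'(\bar v)^{-1}\|\le1/\sigma_*$, and $\|\Psi'(v)-\Psi'(\bar v)\|\le\sigma_*/2$ on $\mathcal U$. By the contraction principle, $\Psi(\mathcal U)$ contains the ball about $\Psi(\bar v)$ of radius
\[
\varrho=\sigma_*\tau/(4K)=cK^{-1/2}.
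\]

On $\mathcal U$ the map $\Psi$ is $C\sqrt K$-Lipschitz. So a Borel subset $Z$ of this ball has a preimage in $\mathcal U$ of volume at least $(C\sqrt K)^{-2K}|Z|$. On $\mathcal U$ we also have $|x_i-\bar x_i|\le\tau/(2K)$ and $1/(2M)\le Ky_i\le3M/2$, so the density of the free rule is at least $c^K$ there. Take for $Z$ the product of a subset of the ball of radius $\varrho/2$ about $\Phi(\bar v)$ with the ball of radius $\varrho/2$ in the kernel. It follows that, on the former ball, the law of $\Phi$ dominates $n^{-Cn}$ times Lebesgue measure.

The noise has norm at most $\sqrt D\,n^{-2}$. By \eqref{eq:alias}, the noise density centred at $b(\rho)$ is therefore supported in that ball. The claim follows.
\end{proof}

\subsection{Passing to the grid}

\begin{lemma}\label{lem:L2}
We have $\int_{\RR^D}|F-F^\circ|^2\,\dd b\le\exp(-2n^{1+\delta})$.
\end{lemma}

\begin{proof}
By Plancherel's theorem it suffices to estimate the Fourier transforms. With $T=\sum_j\xi_j\phi_j$,
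\[
\tilde F(\xi)=\prod_{j=0}^{2n}\tilde\chi(t_{k(j)}\xi_j)\prod_{i=1}^K\Gamma_i(T),\qquad\Gamma_i(T)=\iint e^{-\ii yT(x)}\chi_*(y)\,\dd y\,\dd\nu_i(x).
\]
The same formula holds for $\tilde F^\circ$, with factors $\Gamma_i^\circ$. Note that $|\Gamma_i|,|\Gamma_i^\circ|\le2$.

\smallskip
\emph{Step 1: the region $\|T\|_\infty\le\sqrt N$.} Let $0<y<2M/K\le1$. By Bernstein's inequality, $T$ varies by $O(1)$ on each complex disc of radius $1/(n\sqrt N)$ with real centre. Cauchy's estimate thus bounds the $j$-th derivative of $e^{-\ii yT}$ by $Cj!(n\sqrt N)^j$. By \eqref{eq:bump} and the Leibniz rule, the function $\Theta=\chi_ie^{-\ii yT}$ satisfies
\[
\|\Theta^{(3D)}\|_\infty\le(n^C\sqrt N)^{3D}.
\]
The error of the $N$-point trapezoidal rule for $\Theta$ is at most
\[
2\pi\sum_{l\ne0}|\Theta_{lN}|\le C(n^C/\sqrt N)^{3D}\le N^{-D}.
\]
Hence $|\Gamma_i-\Gamma_i^\circ|\le N^{-D}$ and $|\tilde F-\tilde F^\circ|\le K2^KN^{-D}$. The region has volume at most $(2\sqrt N)^D$. It therefore contributes at most $N^{-D}$ to $\int|\tilde F-\tilde F^\circ|^2$.

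On the remaining region we bound $\tilde F$ and $\tilde F^\circ$ separately. We write the argument for $\tilde F$. The only properties of $\nu_i$ that it uses are that $\nu_i$ is supported in $\Delta_i$, has mass at most $2$, and satisfies
\begin{equation}\label{eq:interval}
\nu_i(J)\le CK(|J|+1/N)\qquad\text{for every arc }J .
\end{equation}
The measures $\nu_i^\circ$ have the same properties.

\smallskip
\emph{Step 2: truncation.} Put $G=n^{2B+8}$ and $\eps_0=\exp(-n^{B+2})$. By \eqref{eq:bump} we have $|\tilde\chi(u)|\le\eps_0$ for $|u|\ge G/K$, and $\int_{|u|>G}|\tilde\chi|^2\le\eps_0$. Let
\[
\mathcal B=\{\xi:|\xi_j|\le G/t_{k(j)}\text{ for all }j\},\qquad s_i(T)=\nu_i\{x:|T(x)|\le G\}.
\]
The integral of $|\tilde F|^2$ outside $\mathcal B$ is at most $4^KD\eps_0(C/t_0)^D$. Since $|\tilde\chi_*(u)|=|\tilde\chi(Mu/K)|$, we have $|\Gamma_i|\le s_i+2\eps_0$, and so $|\tilde F|\le\prod_is_i+2K3^K\eps_0$. The volume of $\mathcal B$ is $\exp(O(n^{B+1}))$. Writing $\mathcal B'=\mathcal B\cap\{\|T\|_\infty>\sqrt N\}$, we conclude that
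\begin{equation}\label{eq:trunc}
\int_{\|T\|_\infty>\sqrt N}|\tilde F|^2\,\dd\xi\le e^{-n^{B+1}}+2\int_{\mathcal B'}\prod_is_i(T)^2\,\dd\xi .
\end{equation}

\smallskip
\emph{Step 3: sublevel sets.} For $u>0$, the set $Z_u=\{|T|\le G,\ |T'|>u\}$ is a union of $O(n)$ arcs. On each of them $T$ is monotone, so its length is at most $2G/u$. By \eqref{eq:interval},
\[
\nu_i(Z_u)\le A_0(G/u+1/N),\qquad\text{where }A_0=Cn^2\ge2 .
\]
We claim that
\begin{equation}\label{eq:sub}
s_i(T)^2\le10A_0\int_{\{|T|\le G\}}\Bigl(\frac1N+\frac G{G+|T'(x)|}\Bigr)\dd\nu_i(x).
\end{equation}
This is clear if $s_i\le4A_0/N$. Otherwise take $u=4A_0G/s_i$, so that $\nu_i(Z_u)\le s_i/2$. The rest of $\{|T|\le G\}$ has mass at least $s_i/2$, and there
\[
\frac G{G+|T'|}\ge\frac{s_i}{s_i+4A_0}\ge\frac{s_i}{5A_0}.
\]
This proves \eqref{eq:sub}. We multiply over $i$ and exchange the integrals. The last integral in \eqref{eq:trunc} is then at most $n^{Cn}$ times the supremum, over $x_i\in\Delta_i$, of
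\begin{equation}\label{eq:Jx}
\int_{\mathcal B'\cap\{|T(x_i)|\le G\ \forall i\}}\ \prod_i\Bigl(\frac1N+\frac G{G+|T'(x_i)|}\Bigr)\dd\xi .
\end{equation}

\smallskip
\emph{Step 4: division by the node polynomial.} Fix the $x_i$, and let
\[
\omega(x)=\prod_i2\sin\frac{x-x_i}2=\zeta z^{-m}W(z),\qquad|\zeta|=1 .
\]
The functions $\lambda_i=\operatorname{Re}(z_i^mz^{-m}\ell_i(z))$ belong to $\TT_m$, are bounded by $2$, and satisfy $\lambda_i(x_j)=\delta_{ij}$. Every $T\in\TT_n$ can thus be written uniquely as
\[
T=P+\omega Q,\qquad P=\sum_iv_i\lambda_i,\quad v_i=T(x_i),\quad Q\in\TT_q .
\]
By Lemma~\ref{lem:kadec}, the linear bijection $(v,Q)\mapsto T$ has norm at most $n^C$. Its Jacobian is therefore at most $n^{Cn}$. On the domain of \eqref{eq:Jx} we have $|v_i|\le G$ and $\|P\|_\infty\le2KG$, and $Q$ has the following three properties.

First, $\|Q\|_\infty\ge N^{1/3}$, because $\|T\|_\infty>\sqrt N$ and $|\omega|\le2K+1$.

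Second, $T'(x_i)=P'(x_i)+\omega'(x_i)Q(x_i)$ with $|\omega'(x_i)|\ge1$ and $|P'|\le n^C$. Hence
\[
\frac G{G+|T'(x_i)|}\le\frac{n^C}{1+|Q(x_i)|}.
\]

Third, $|Q_k|\le n^C/t_{m+|k|}$. To see this, let $U=T-P$, so that $|U_k|\le n^C/t_{|k|}$ for $|k|\le n$. For $|z|>1$, partial fractions give
\[
\frac1{W(z)}=\sum_{l\ge K}c_lz^{-l},\qquad|c_l|=\Bigl|\sum_i\frac{z_i^{\,l-1}}{W'(z_i)}\Bigr|\le K .
\]
Comparing coefficients in $Q=\zeta^{-1}z^mU/W$, we get $|Q_k|\le K\sum_{l=m+k}^n|U_l|$ for $k\ge0$. The claim follows because the $t_l$ are non-decreasing and $Q$ is real.

Consequently \eqref{eq:Jx} is at most
\begin{equation}\label{eq:Qint}
n^{Cn}\int\prod_i\Bigl(\frac1N+\frac1{1+|Q(x_i)|}\Bigr)\dd Q,
\end{equation}
where the integral is over the $Q\in\TT_q$ with the first and third properties.

\smallskip
\emph{Step 5: summation.} For such a $Q$, let $S=\{i:1+|Q(x_i)|\le N\}$. For $i\in S$ let $u_i$ be the least power of two with $u_i\ge1+|Q(x_i)|$, and for $i\notin S$ let $u_i=N$. At most $(\log_2N+3)^K\le n^{Cn}$ patterns $(S,u)$ occur.

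On each pattern the integrand of \eqref{eq:Qint} is at most $\prod_i(4/u_i)$. By Lemma~\ref{lem:vol}, the pattern has volume at most $n^{Cn}\prod_iu_i^{1-\delta/2}$. By Lemma~\ref{lem:large}, more than $h$ of the $u_i$ are at least $N^{1/6}$. Thus \eqref{eq:Qint} is at most
\[
n^{Cn}N^{-\delta h/12}\le\exp\bigl(Cn\log n-c\,n^{1+2\delta}/\log n\bigr),
\]
where we used $\log N\ge n^{1/2+\delta}$. Together with Step 1 and \eqref{eq:trunc}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
With the constant $C$ of Lemma~\ref{lem:free}, let
\[
\mathcal E=\{b:F(b)=0,\ F^\circ(b)\ge n^{-Cn}\}.
\]
By Lemma~\ref{lem:L2}, $|\mathcal E|\le n^{2Cn}\exp(-2n^{1+\delta})\le\exp(-n^{1+\delta})$. If $\rho\in\WW_M$ and $b(\rho)\notin\mathcal E$, then $F(b(\rho))>0$ by Lemma~\ref{lem:free}, and the required rule exists.
\end{proof}

\section{Error analysis and the optimal node count}

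We now choose the tolerances of Proposition~\ref{prop:exist} according to the singular values.

\begin{theorem}\label{thm:main}
Under {\rm(H1)--(H4)}, almost surely
\begin{equation}\label{eq:main}
\lim_{\eps\to0}\frac{\KK^+}R=\lim_{\eps\to0}\frac{\KK^\pm}R=\max\Bigl\{\frac12,\ \kappa(\beta,\theta)\Bigr\}.
\end{equation}
The limit equals $1$ if and only if $\theta=0$. It equals $1/2$ if and only if
\begin{equation}\label{eq:thr}
\theta\ge\theta^*(\beta)=1-\frac{2-2^{-\beta}}{\beta+1}.
\end{equation}
\end{theorem}

\begin{proof}
If $K\le\alpha R$ with $\alpha<1/2$, then Lemma~\ref{lem:half} and \eqref{eq:sigma} give $E\ge\eps^{(2\alpha)^\beta+o(1)}>\eps$. With Theorem~\ref{thm:lower}, this proves the lower bound in \eqref{eq:main}.

For the upper bound it suffices to fix an integer $M$ and work on the event $\rho\in\WW_M$. Let $0<\eta<1/2$ and $n=\lceil(1+\eta)R/2\rceil$. By (H1),
\begin{equation}\label{eq:tail}
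\sum_{|k|>n}|g_k|\le\eps^{(1+\eta)^\beta-o(1)}=o(\eps).
\end{equation}

Suppose first that $\theta=0$. The Fourier partial sum $S_n\rho$ is positive for large $n$. Since $N>2n$, the weights $S_n\rho(x)/N$, $x\in X$, give a rule which is exact on $\TT_n$. By Carath\'eodory's theorem for cones, some non-negative rule on at most $2n+1$ of these nodes is also exact on $\TT_n$. It has $|\hat\rho_k|\le\rho_0\le M$ for all $k$, so its error is $o(\eps)$ by \eqref{eq:fourier} and \eqref{eq:tail}. Letting $\eta\to0$ settles this case.

Suppose now that $\theta>0$, and fix $\alpha$ with $\max\{1/2,\kappa\}<\alpha<1$. Put
\[
K=2\lfloor\alpha R/2\rfloor,\qquad t_k=\min\bigl\{n^{-2},\ \eps^{1+\eta-(2k/R)^\beta}\bigr\},\quad0\le k\le n .
\]
Then $K\log N=RL(\theta\alpha+o(1))$, and a Riemann sum gives
\[
\log V\le RL\Bigl(\int_\alpha^{1+\eta}(1+\eta-t^\beta)_+\,\dd t+o(1)\Bigr).
\]
As $\eta\to0$, the integral tends to $\int_\alpha^1(1-t^\beta)\,\dd t$, which is less than $\theta\alpha$. We can therefore fix $\eta$ and $\delta<\min\{1/2,\beta-1/2\}$ so small that \eqref{eq:V} holds for small $\eps$ and $2\alpha>(1+\delta)(1+\eta)$. Since $\log N$ and $L$ are both of order $n^\beta$, condition \eqref{eq:range} holds with $B=\beta+1$.

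By (H2), the vector $b(\rho)$ has a density bounded by $\exp(n^{1+o(1)})$. It lies in the set $\mathcal E$ of Proposition~\ref{prop:exist} with probability at most $\exp(-n^{1+\delta}/2)$, which is summable along $\eps=2^{-l}$. So almost surely, for all small $\eps$, there is a positive rule on $K$ nodes of $X$ with $|\rho_k-\hat\rho_k|\le t_{|k|}$ for $|k|\le n$. This rule has $|\hat\rho_k|\le\hat\rho_0\le M+1$ for all $k$. By \eqref{eq:sigma}, \eqref{eq:fourier} and \eqref{eq:tail},
\[
E\le(2n+1)\,\eps^{1+\eta-o(1)}+(2M+1)\sum_{|k|>n}|g_k|=o(\eps).
\]
Multiplying the weights by $\rho_0/\hat\rho_0$ makes their sum exact. It changes $E$ by at most $\|g\|_\infty t_0=o(\eps)$. Hence $\KK^+\le\alpha R$, and \eqref{eq:main} follows.

Finally, $\kappa$ is strictly decreasing in $\theta$. It equals $1$ at $\theta=0$, and it equals $1/2$ at $\theta=2\int_{1/2}^1(1-t^\beta)\,\dd t=\theta^*(\beta)$.
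\end{proof}

We add three comments.

First, the value $1/2$ is the optimum for free nodes, by Lemma~\ref{lem:half} and the existence of positive rules with $n+1$ nodes that are exact on $\TT_n$ \cite{JNT}. Rounding such a rule to the grid gives an error $O(1/N)$, which meets the tolerance for $\theta>1$. Theorem~\ref{thm:main} shows that much coarser grids contain rules of the same asymptotic size.

Second, positivity and the exact sum of the weights cost nothing to leading order. The upper bound also holds for any larger set of candidates, while the lower bound does not use the structure of $X$. So for $\theta>0$ the theorem covers every composite rule with a fixed number of nodes in each cell of a uniform mesh.

Third, assumption (H2) cannot be dropped. If $\rho\equiv1$ and $N=4(n+1)$, then every fourth node forms a rule which is exact on $\TT_n$. For a suitable $n\sim R/2$ this gives the ratio $1/2$ with $\theta=0$.

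\section{Examples}\label{sec:ex}

Let $\xi_j$ be independent and uniform on $[-1,1]$. For $r>1$ we take
\[
\rho=1+c_r\sum_{j\ge0}(1+j)^{-r}\xi_j\phi_j ,
\]
with $c_r>0$ so small that $\rho\ge1/2$. This density satisfies (H2) and lies in some $\WW_M$. By the aliasing formula, the $N$-point trapezoidal rule for \eqref{eq:I} has error $O(N^{-r})$. We use it as the full order rule, with $N$ of order $\eps^{-1/r}$, so that $\theta=1/r$.

If $(1+j)^{-r}$ is replaced by $\exp(-\log^2(1+j))$, then $\rho$ is $C^\infty$ and (H2) still holds. In that case $\log N$ of order $\sqrt L$ suffices, so $\theta=0$. We list this case as $r=\infty$.

\subsection{The Poisson kernel}

Here $g_k=e^{-a'|k|}$ with $a'>0$, and $\beta=1$. Equation \eqref{eq:kappa} reads $(1-\kappa)^2=2\theta\kappa$, and $\theta^*=1/4$. Almost surely
\[
\frac{\KK^+}R\longrightarrow\begin{cases}\dfrac12,&1<r\le4,\\[2mm]\dfrac{r+1-\sqrt{2r+1}}r,&r\ge4 .\end{cases}
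\]
So a full rule of order at most four contains a sparse rule of asymptotically Gaussian size, and a full rule of higher order does not. The more efficient the full rule is, the fewer nodes it offers and the larger the sparse rule must be.

\subsection{The heat kernel}

Here $g_k=e^{-a'k^2}$ and $\beta=2$, so $I(\mu)$ is the solution of the periodic heat equation with initial datum $\rho$ at time $a'$. Equation \eqref{eq:kappa} becomes $\kappa^3-3(1+\theta)\kappa+2=0$. The threshold is $\theta^*=5/12$, that is, $r=12/5$. Table~\ref{tab} lists the limits for both kernels.

\begin{table}[h]
\centering
\begin{tabular}{c|ccccccc}
$r$&$2$&$3$&$4$&$6$&$12$&$24$&$\infty$\\\hline
Poisson kernel&$0.500$&$0.500$&$0.500$&$0.566$&$0.667$&$0.750$&$1$\\
Heat kernel&$0.500$&$0.539$&$0.587$&$0.650$&$0.740$&$0.810$&$1$
\end{tabular}
\caption{The limit of $\KK^+/R$ for a trapezoidal full rule of order $r$. The entries are values of \eqref{eq:main}, not results of simulations.}\label{tab}
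\end{table}

\section{Conclusions}

We have bounded from below the number of nodes of any empirical quadrature rule, for generic densities and singular values with $\log(1/\sigma_j)\sim aj^\beta$. The bound applies to the $\ell^p$ method of \cite{MAB} and to every other method that selects nodes from the full rule. When $N=\eps^{-o(1)}$, it shows that the SVD rank cannot be improved to leading order. Under the periodic assumptions (H4), the bound combined with the Gaussian obstruction is sharp. It then tells exactly when moving the nodes off the grid can save a constant factor, namely when $\theta<\theta^*(\beta)$.

The results are asymptotic, and two questions remain open. Theorem~\ref{thm:lower} holds in any dimension, but we have proved a matching upper bound only on the circle. Moreover, for $\theta>0$ the optimal rules come from an existence argument. We do not know whether $\ell^p$ minimization attains their size, or whether any efficient algorithm does.

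\end{document}
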